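# Power-Optimal Smoothing in Testing for Discontinuity of Positive Supported Densities: An Asymptotically Uniformly Most Powerful Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Funke and Hirukawa (2016) test for a jump in a density at a known cutoff, choosing the smoothing parameter by maximizing an estimate of power computed at a coarser scale. We ask whether information from a coarser scale can make a test power-optimal in the literal sense. Their rule does not: under local alternatives it selects the least powerful admissible value with probability tending to one. A different rule does. For the null that the logarithm of the variable has a log-concave density, we construct a test that has level $\alpha$ at every sample size and is asymptotically uniformly most powerful. It attains the Neyman–Pearson envelope for jumps of both signs and all bounded sizes, uniformly over Hölder classes of densities with curvature bounded away from zero. The optimal window depends on the jump rather than on the sample size, and it is $2+\sqrt3$ times longer on one side of the cutoff than on the other. Without the shape restriction the test remains asymptotically valid and consistent. We also prove that the envelope cannot be attained without consulting a coarser scale.

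**Keywords:** discontinuous density; finite-sample inference; log-concavity; power envelope; regression discontinuity design; smoothing parameter selection.

**JEL Classification Codes:** C12; C14.

**MSC Codes:** 62G10; 62G20.

## 1 Introduction

This paper asks whether a test for discontinuity of a density on $\mathbb R_+$ can be tuned so well that no other valid test has more power. Since McCrary (2008), such tests have been the standard check for manipulation in regression discontinuity designs. Otsu, Xu and Matsushita (2013) and Cattaneo, Jansson and Ma (2020) give alternatives to McCrary's test. Funke and Hirukawa (2016, "FH") use truncated gamma kernels and tune their test for power rather than for estimation accuracy. Adapting Kulasekera and Wang (1998), they estimate power on sub-samples, where smoothing is coarser. They then carry the best tuning constant back to the full sample and leave the critical value unchanged.

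To ask whether such a procedure is optimal, we need a null over which size can be controlled. Continuity alone will not do, because every density is an $L^1$ limit of continuous ones. We require instead that $\log X$ have a log-concave density. For a differentiable density $f$, this says that the elasticity $xf'(x)/f(x)$ is nonincreasing. The class involves no smoothness constant and contains all gamma, Weibull, lognormal and generalized beta (second kind) distributions. It therefore allows both features emphasized by FH, a pole at the origin and a long right tail.

A uniformly most powerful test is not to be expected here, because the problem is two-sided and the best smoothing parameter varies with the unknown jump. However, the jumps that a valid test can just detect are of order $n^{-2/5}$. Under the smoothness that FH assume, a jump can be estimated with error $o_p(n^{-2/5})$ from observations *outside* the window that the best test uses. This estimate is not reliable over the whole null, so it cannot serve as the test statistic. It can still choose the test, and doing so costs nothing in size.

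We make three contributions. First, we show that the rule of FH degenerates. Their sub-samples interleave order statistics and are nearly copies of one another, so the estimated power curve is identically zero with probability tending to one.

Second, we construct a test with finite-sample level $\alpha$ that attains the power envelope against all smooth jump alternatives with nonzero curvature at once. The envelope, the kernel and the smoothing parameter all have closed forms. To our knowledge, no earlier discontinuity test has this optimality property. The tests of Bugni and Canay (2021) and Bertanha and Chung (2023) are exact under symmetry about the cutoff. Firmin (2026) proves optimality among unbiased tests that use a fixed number of observations on each side. Walther et al. (2022) and Dunn et al. (2025) give finite-sample inference under log-concavity, without a claim of optimal power against jumps.

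The closest optimality results concern regression. Armstrong and Kolesár (2018), building on Donoho (1994), derive bounds for procedures directed at a single function and show that standard intervals come close to them. Freeman (2026) studies the corresponding local power, in which the exponent $5/4$ found below also appears. Cai, Low and Xia (2013) attain a function-by-function benchmark under convexity, up to a constant factor. Our test attains the benchmark itself, and its competitors need not be unbiased, linear or local.

Third, we establish the limits of this result. It fails for tests that ignore the coarser scale, for classes with only a bounded second derivative, and for densities that are exactly Pareto near the cutoff.

Several ingredients are borrowed. Choosing a test from independent information goes back at least to Cox (1975), and Hoff (2022) uses such information to choose the direction of a test. Estimation that omits data near a cutoff is the "donut" method of Barreca et al. (2011). Our pilot is superefficient in the sense studied by Brown, Low and Zhao (1997). Finite-sample calibration uses the statistic of Gaffke (2005), whose validity was proved by Vlassis and Thomas (2026) and whose efficiency is studied by Ming et al. (2026).

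Section 2 examines the rule of FH and constructs the new test. Section 3 treats power, and Section 4 concludes. All proofs are in the Appendix.

Throughout, $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$. We write $\|\cdot\|_\infty$ for the essential supremum and set $a:=1/\sqrt3$.

## 2 Inference for Discontinuity in the Density

### 2.1 Setup

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R_+$, and let $c>0$ be the cutoff. The variables $Y_i:=\log(X_i/c)$ have density $p(y)=ce^yf(ce^y)$. Write $\ell:=\log p$, and let $\ell_-$ and $\ell_+$ be its restrictions to the two sides of zero. When the limits exist, put

$$
\theta:=\ell_+(0)-\ell_-(0)=\log\frac{f_+(c)}{f_-(c)},\qquad
\nu:=\ell_+'(0)-\ell_-'(0),\qquad
\kappa:=\max_\pm|\ell_\pm''(0)|.
$$

These are the jump, the kink and the curvature at the cutoff.

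The null $\mathcal P_0$ is the set of log-concave densities $p$. The *power envelope* at $p$ is

$$
\beta_n(p):=\sup\Big\{E_p\phi:\ \sup_{p_0\in\mathcal P_0}E_{p_0}\phi\le\alpha\Big\},
$$

where $\phi$ ranges over all tests, randomized or not. It is the power available to someone who is told the alternative. Restricting $\mathcal P_0$ to its infinitely differentiable members leaves $\beta_n$ unchanged, because Gaussian convolution shows that they are $L^1$-dense in $\mathcal P_0$.

For the analysis of power, fix constants $C\ge1$ and $\varsigma\in(0,1]$. The test will not depend on them.

**Assumption 1.** The functions $\ell_-$ and $\ell_+$ extend to twice continuously differentiable functions on $[-1/C,0]$ and $[0,1/C]$, respectively. On these intervals, $|\ell_\pm^{(j)}|\le C$ for $j=0,1,2$, and $|\ell_\pm''(y)-\ell_\pm''(y')|\le C|y-y'|^\varsigma$.

**Assumption 2.** The function $\ell(y)-\theta\mathbf 1\{y\ge0\}$ is concave on $\mathbb R$, with the value $-\infty$ allowed. Moreover, $\nu=0$ and $\ell_+''(0)=\ell_-''(0)=-\kappa\le-1/C$.

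Let $\mathcal S$ be the set of densities satisfying Assumption 1, and let $\mathcal A$ be the set satisfying both assumptions. Every density that meets Assumptions 1–2 of FH belongs to $\mathcal S$ for some $(C,\varsigma)$.

For a baseline density $p$, write

$$
p_\theta(y)\propto p(y)e^{\theta\mathbf 1\{y\ge0\}}.
$$

These are the alternatives in the Monte Carlo design of FH. For each of the four parametric families named in Section 1 and each cutoff, the densities $p_\theta$ with $\theta$ in a bounded set belong to $\mathcal A$ for some $(C,\varsigma)$.

### 2.2 An Issue in Sub-Sample Selection of the Smoothing Parameter

FH estimate $f_\pm(c)$ by $\hat f_{\pm,b}$, the sample average of the gamma kernel $x^{c/b}e^{-x/b}$ truncated to one side of $c$ and renormalized. For a fixed $\delta\in(0,1)$, they form

$$
\tilde f_\pm=\hat f_{\pm,b}^{\,1/(1-\sqrt\delta)}\,\hat f_{\pm,b/\delta}^{\,-\sqrt\delta/(1-\sqrt\delta)},\qquad
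T=\frac{\sqrt{nb^{1/2}}\,(\tilde f_+-\tilde f_-)}{\sqrt{\tilde V}},
$$

where $\tilde V$ is either of their two variance estimators. The smoothing parameter is $b=Bn^{-q}$, with $q\in(2/5,1)$ and $B$ in a fixed admissible interval $[\underline B,\overline B]\subset(0,\infty)$.

To choose $B$, they sort the $n_\pm$ observations on each side of $c$. The $m$th of $M$ sub-samples takes the ranks $m,m+M,m+2M,\dots$, keeping $\lfloor n_\pm/M\rfloor$ points per side and $k$ points in total. Let $T_m(B)$ be its statistic at $b=Bk^{-q}$. The selected $\hat B$ is the smallest maximizer of the fraction of sub-samples in which $T_m(B)$ exceeds a fixed positive critical value.

***Proposition 1.*** *Let $f$ satisfy Assumptions 1–2 of FH and be continuous at $c$. Draw the sample from $p_{\theta_n}$, where $n^{(2-q)/4}\theta_n\to\tau\in\mathbb R$. If $M\to\infty$ and $M/n\to0$, then*

$$
\max_{m\le M}\ \sup_{B\in[\underline B,\overline B]}|T_m(B)|\overset{p}{\to}0,
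\qquad\text{and hence}\qquad \Pr(\hat B=\underline B)\to1 .
$$

*For fixed $B$, the full-sample statistic satisfies $T\overset{d}{\to}N(A\tau B^{1/4},1)$, where $A>0$ does not depend on $B$ or $\tau$.*

For $\tau\ne0$, limiting power is strictly increasing in $B$, so the rule selects the least powerful admissible value. Also, $(2-q)/4<2/5$. Hence every admissible $B$ gives limiting power equal to size against jumps of order $n^{-2/5}$.

### 2.3 Finite-Sample Inference in a Given Window

We use a different kernel, which is also split at the cutoff:

$$
K(u):=\begin{cases}\tfrac12(1+u)(1-2a-u),&-1\le u<a,\\[2pt] \tfrac12(1-u)(1+2a+u),&a\le u\le1.\end{cases}
$$

It is negative on $(1-2a,a)$ and nonnegative elsewhere. Let $\Psi$ consist of the functions

$$
\psi_s(u):=K(u)e^{-su},\qquad |s|\le5,
$$

together with

$$
\psi_L:=\mathbf 1_{[-1,-0.6]}-e^{-2}\mathbf 1_{(-0.6,-0.2]},\qquad
\psi_R:=\mathbf 1_{[0.8,1]}-e^{-1}\mathbf 1_{[0.6,0.8)}.
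$$

The factor $e^{-su}$ removes the unknown slope of the log-density. The last two functions deal with slopes outside $[-5,5]$.

***Proposition 2.*** *For every log-concave density $g$ on $[-1,1]$, there is a $\psi\in\Psi$ with $\int\psi g\le0$.*

Given a smoothing parameter $h>0$ and an orientation $\sigma\in\{-1,1\}$, define the window

$$
W(h,\sigma):=\{y:\ -(1+a)h\le\sigma y\le(1-a)h\}.
$$

Let $U_1,\dots,U_N\in[-1,1]$ be the values $a+\sigma Y_i/h$ for the observations in the window. Put $L_\psi:=-\inf\psi>0$ and

$$
G(\psi):=\Pr\Big(\sum_{i=1}^N\xi_i\psi(U_i)\le L_\psi\xi_0\ \Big|\ \text{data}\Big),
$$

where $\xi_0,\xi_1,\dots$ are unit exponential variables, independent of each other and of the data. This is Gaffke's $p$-value for the hypothesis $E\psi(U)\le0$. It equals one when $N=0$.

The *window test* $\phi(h,\sigma)$ rejects when

$$
\sup_{\psi\in\Psi}G(\psi)\le\alpha .
$$

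By Proposition 2, this is an intersection–union test (Berger, 1982), so it needs no multiplicity correction.

### 2.4 Smoothing Parameter Selection

The pair $(h,\sigma)$ is chosen from the observations with $|Y_i|>r$, where the nonrandom radius $r=r_n>0$ satisfies the following condition.

**Assumption 3.** $n^{1/5}r\to\infty$, and $r=O(n^{-1/5+\epsilon})$ for every $\epsilon>0$.

Any positive multiple of $n^{-1/5}\log n$ qualifies. Put $\underline h:=\min\{n^{-1/2},r/2\}$.

**Step 1:** On each side, find the quadratic polynomial $\hat p_\pm$ whose integrals over the bins $\{jr<\pm y\le(j+1)r\}$, $j=1,2,3$, equal the sample proportions in those bins.

**Step 2:** Compute $\hat\theta$, $\hat\nu$ and $\hat\kappa$ by substituting $\log\hat p_\pm$ for $\ell_\pm$ in the definitions of $\theta$, $\nu$ and $\kappa$. If either $\hat p_\pm(0)$ is nonpositive, set all three to zero.

**Step 3:** Set $\hat\sigma=1$ if $\hat\theta\ge0$, and $\hat\sigma=-1$ otherwise.

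**Step 4:** If $|\hat\nu|>r$ or $\hat\kappa=0$, set $\hat h=\underline h$. Otherwise, let $\hat h$ be the point of $[\underline h,r/2]$ nearest to $\{\sqrt3|\hat\theta|/(2\hat\kappa)\}^{1/2}$.

**Step 5:** Apply the window test $\hat\phi_n:=\phi(\hat h,\hat\sigma)$.

The procedure involves no random splitting and is invariant to the units of $X$.

***Theorem 1.*** *For every $n$, every $r>0$ and every density $p$ that is log-concave on $[-r,r]$,*

$$
E_p\hat\phi_n\le\alpha .
$$

*Each window test with nonrandom $(h,\sigma)$ also has level $\alpha$ on $\mathcal P_0$.*

## 3 Power Optimality

### 3.1 Attainment of the Power Envelope

For $p\in\mathcal A$, define $h_*$ and $\Delta_n(p)\ge0$ by

$$
h_*:=\Big(\frac{\sqrt3\,|\theta|}{2\kappa}\Big)^{1/2},\qquad
\Delta_n(p)^2:=\frac{16}{135}\,n\,p_-(0)\,\kappa^2h_*^5
=\frac4{45}\Big(\frac34\Big)^{1/4}\frac{n\,cf_-(c)\,|\theta|^{5/2}}{\kappa^{1/2}}.
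$$

The next theorem is the main result.

***Theorem 2.*** *Under Assumption 3, for every $C\ge1$ and $\varsigma\in(0,1]$, as $n\to\infty$,*

$$
\sup_{p\in\mathcal A}\big\{\beta_n(p)-E_p\hat\phi_n\big\}\to0
\qquad\text{and}\qquad
\sup_{p\in\mathcal A}\big|\beta_n(p)-\Phi\{\Delta_n(p)-z_\alpha\}\big|\to0 .
$$

Thus $\hat\phi_n$ is asymptotically uniformly most powerful on $\mathcal A$. Knowing the baseline density, the sign of the jump and its size would add nothing to limiting power. In particular, the one-sided quantile $z_\alpha$ applies to jumps of both signs.

The power-optimal smoothing parameter $h_*$ does not involve $n$. Its window extends $(1+a)/(1-a)=2+\sqrt3$ times as far on the low side of the jump as on the high side. When $\theta$ is of order $n^{-2/5}$, a correctly oriented window with $h=\gamma h_*$ multiplies $\Delta_n$ by $\gamma^{1/2}(5-\gamma^2)/4$; see (A8). This factor has its unique maximum at $\gamma=1$.

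Tests that exploit higher derivatives can detect smaller jumps, but only by giving up validity on $\mathcal P_0$. The proof shows that any test whose power tends to one along a sequence in $\mathcal A$ with $\theta=o(n^{-2/5})$ has size over $\mathcal P_0$ tending to one.

### 3.2 Size and Consistency without the Shape Restriction

A rejection should indicate a jump, and not merely a failure of log-concavity. The next theorem shows that it does in large samples.

***Theorem 3.*** *Under Assumption 3, for every fixed $p\in\mathcal S$,*

$$
E_p\hat\phi_n\to\begin{cases}\alpha&\text{if }\theta=0,\\ 1&\text{if }\theta\ne0.\end{cases}
$$

The test therefore has the asymptotic size and the consistency against fixed alternatives that FH obtain, on their whole model. This includes densities with a kink at the cutoff.

### 3.3 When the Envelope Cannot Be Attained

Let $\phi_n$ be any sequence of tests with level $\alpha$ on $\mathcal P_0$. For a baseline $p\in\mathcal P_0$, define the power loss

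$$
\mathcal L_n(p):=\sup_{|\theta|\le1}\{\beta_n(p_\theta)-E_{p_\theta}\phi_n\}.
$$

***Theorem 4.***

*(i) Suppose that $\phi_n$ is a function of $(Y_i\mathbf 1\{|Y_i|\le Rn^{-1/5}\})_{i\le n}$ for some fixed $R$. Then $\liminf\mathcal L_n(p)>0$ for every $p\in\mathcal A\cap\mathcal P_0$.*

*(ii) Let $p\in\mathcal A\cap\mathcal P_0$ and $\epsilon>0$. There are infinitely differentiable functions $\zeta_n$ with $\max_{j\le2}\|\zeta_n^{(j)}\|_\infty\le\epsilon$ such that the densities $p^{(n)}\propto pe^{\zeta_n}$ are log-concave and $\liminf\mathcal L_n(p^{(n)})>0$.*

*(iii) If $p\in\mathcal P_0$ and $\log p$ is finite and affine near zero, then $\liminf\mathcal L_n(p)>0$.*

Part (i) shows that the idea in FH of consulting a coarser scale is necessary for optimality. Parts (ii) and (iii) show that Theorem 2 fails for every test if we allow $\varsigma=0$ or $\kappa=0$.

## 4 Conclusion

A discontinuity test can be power-optimal in the literal sense. Observations away from the cutoff identify the most powerful test, and observations near the cutoff carry it out. Because the two sets are disjoint, the level holds in finite samples.

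Our power results are asymptotic, and we report no simulations. The radius $r$ affects neither the level guarantee nor the limiting power, but it will matter in moderate samples, and its best choice is open. We have also not determined the envelope when the baseline has a kink at the cutoff.

## A Appendix

### A.1 List of Useful Formulae

***Integrals of the kernel.*** On $[-1,1]$,

$$
K(u)=2a\mathbf 1\{u\ge a\}-\tfrac12u^2-au+\tfrac12-a,\qquad K(\pm1)=0.\tag{A1}
$$

Integrating and using $a^2=1/3$ gives

$$
\int K=\int uK=0,\qquad \int u^2K=\frac8{135},\qquad 2a\int_a^1K=\frac4{27},\qquad \int K^2=\frac{16}{135}.\tag{A2}
$$

The last value follows from the others on multiplying (A1) by $K$.

***Exponential moments of the kernel.*** There is a $c_0>0$ such that

$$
\mu(t):=\int K(u)e^{tu}\,du\ge c_0t^2\qquad(|t|\le7).\tag{A3}
$$

To see this, take $t\ne0$ and subtract from $e^{tu}$ the line that interpolates it at $1-2a$ and $a$. By strict convexity, the difference has the same sign as $K$ almost everywhere. Hence $\mu(t)>0$ by (A2). Also $\mu(t)/t^2\to4/135$ as $t\to0$, and compactness gives (A3).

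***Integration by parts.*** For distribution functions $F_1,F_2$ and a function $v$ of total variation $\mathrm{TV}(v)$,

$$
\Big|\int v\,d(F_1-F_2)\Big|\le\mathrm{TV}(v)\,\sup_x|F_1(x)-F_2(x)|.\tag{A4}
$$

***Validity of Gaffke's $p$-value*** (Vlassis and Thomas, 2026). Let $Z_1,\dots,Z_N$ be independent and nonnegative, with $EZ_i\le1$. Let $\xi_0,\dots,\xi_N$ be independent unit exponential variables, independent of the $Z_i$. Then

$$
G:=\Pr\Big(\sum_{i=1}^N\xi_iZ_i\le\sum_{i=0}^N\xi_i\ \Big|\ Z_1,\dots,Z_N\Big)\quad\text{satisfies}\quad\Pr(G\le\alpha)\le\alpha .\tag{A5}
$$

### A.2 Proof of Proposition 1

Put $Q(x):=x-c-c\log(x/c)\ge0$. Each truncated kernel is $e^{-Q(x)/b}$, restricted to one side of $c$ and divided by a constant of exact order $b^{1/2}$. Its total variation is therefore $O(b^{-1/2})$.

Let $b_0:=(n/M)^{-q}$. Since $|k-n/M|\le2$, every smoothing parameter $b$ used in the sub-samples has $b/b_0$ in a fixed compact subset of $(0,\infty)$. The bounds below are uniform over these $b$ and over $m$.

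**Sub-sampling error.** Among the first $j$ order statistics on either side, each sub-sample contains between $\lfloor j/M\rfloor$ and $\lceil j/M\rceil$ points. Its empirical distribution function is thus within $4/k$ of that of the full sample. By (A4), the sub-sample and full-sample versions of $\hat f_{\pm,b}$ differ by $O(k^{-1}b_0^{-1/2})$.

**Sampling error.** Both $e^{-Q/b}$ and its derivative with respect to $\log b$ are bounded by $e^{-Q/(2b)}$. Their one-sided sample means therefore have variance at most $n^{-1}Ee^{-Q(X)/b}=O(b_0^{1/2}/n)$. Integrating the centered derivative over $\log b$ gives

$$
\sup_b|\hat f_{\pm,b}-E\hat f_{\pm,b}|=O_p(n^{-1/2}b_0^{-1/4}).
$$

**Bias.** The perturbation multiplies each side of $f$ by a constant. Proposition 1 of FH therefore gives

$$
E\hat f_{\pm,b}=\{1+O(\theta_n)\}\{f(c)+A_\pm b^{1/2}+O(b)\}
$$

for some constants $A_\pm$. The exponents defining $\tilde f_\pm$ cancel the $b^{1/2}$ term.

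These three bounds show that both sub-sample variance estimators converge uniformly to a constant $V>0$. They also show that the sub-sample jump estimates are

$$
O_p\big(|\theta_n|+b_0+n^{-1/2}b_0^{-1/4}+k^{-1}b_0^{-1/2}\big).
$$

Multiplying by $(kb_0^{1/2})^{1/2}\sim k^{(2-q)/4}$ yields

$$
\max_m\sup_B|T_m(B)|=O_p\big(M^{-(2-q)/4}+k^{(2-5q)/4}+M^{-1/2}+k^{-(2-q)/4}\big)=o_p(1).
$$

With probability tending to one, no sub-sample rejects at any $B$, and the smallest maximizer is $\underline B$.

For the full sample, the linearization and Liapunov bound in the proof of Theorem 1 of FH apply unchanged, because each side of $f$ is multiplied by a constant tending to one. The jump is $f(c)\theta_n\{1+o(1)\}$, and $nb^{5/2}\to0$. The stated limit follows with $A=f(c)/\sqrt V$. ∎

### A.3 Proof of Proposition 2

We may assume that $\int\psi_Lg>0$ and $\int\psi_Rg>0$. Then $g$ is positive somewhere in each of $[-1,-0.6]$ and $[0.8,1]$, and hence on $[-0.6,0.8]$. Let $s$ be the slope of the chord of $\log g$ over $[1-2a,a]$. Note that $-0.2<1-2a<a<0.6$.

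If $s>5$, concavity gives $g(u)\le e^{-2}g(u+0.4)$ on $[-1,-0.6]$, so that $\int\psi_Lg\le0$. If $s<-5$, it gives $g(u+0.2)\le e^{-1}g(u)$ on $[0.6,0.8]$, so that $\int\psi_Rg\le0$. Therefore $|s|\le5$.

The log-concave function $e^{-su}g(u)$ takes a common value $g_0$ at $1-2a$ and $a$. It is at least $g_0$ between these points and at most $g_0$ elsewhere. By the sign pattern of $K$ and $\int K=0$,

$$
\int\psi_sg=\int K(u)\{e^{-su}g(u)-g_0\}\,du\le0.\qquad∎
$$

### A.4 Proof of Theorem 1

Condition on the indices and values of the observations with $|Y_i|>r$. This fixes $(\hat h,\hat\sigma)$. The other observations are independent draws from $p$ restricted to $[-r,r]$. The window lies inside this interval, since $(1+a)r/2<r$.

Condition further on which observations fall in the window. If $N=0$, the test does not reject. Otherwise, $U_1,\dots,U_N$ are independent with the log-concave density

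$$
g(u)\propto p\{\hat\sigma\hat h(u-a)\},\qquad |u|\le1.\tag{A6}
$$

Take the $\psi$ supplied by Proposition 2. The variables $Z_i:=1+\psi(U_i)/L_\psi$ are nonnegative with mean at most one, and the statistic in (A5) equals $G(\psi)$. Rejection requires $G(\psi)\le\alpha$, which has conditional probability at most $\alpha$.

For a nonrandom window, the same argument applies without the first conditioning. ∎

### A.5 Proof of Theorem 2

We first establish the accuracy of the pilot and the limiting power of the window test.

***Lemma A1.*** *Under Assumption 3, along every sequence of densities in $\mathcal S$,*

$$
\hat\theta-\theta=o_p(n^{-2/5}),\qquad\hat\nu-\nu=o_p(r),\qquad\hat\kappa-\kappa=o_p(1).
$$

***Lemma A2.*** *Let $U_1,\dots,U_N$ be independent with density proportional to $\exp\{t_Nu+d_N(u)\}$ on $[-1,1]$, where $N\to\infty$ and $t_N\to t\in[-1,1]$. Put $\Pi_N:=\Pr\{\sup_\Psi G\le\alpha\}$. In (a) and (b), suppose that $d_N=\rho_ND_N$, where $0<\rho_N\to0$ and $\|D_N-D\|_\infty\to0$ for a bounded function $D$.*

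*(a) If $\sqrt N\rho_N\to\rho<\infty$, then*

$$
\Pi_N\to\Phi\Bigg(\frac{\rho\int KD}{\{\int e^{tu}du\int K(u)^2e^{-tu}du\}^{1/2}}-z_\alpha\Bigg).
$$

*In particular, $\Pi_N\to\alpha$ whenever $\sqrt N\|d_N\|_\infty\to0$.*

*(b) If $\sqrt N\rho_N\to\infty$ and $\int KD>0$, then $\Pi_N\to1$.*

*(c) If $t=0$ and $\|d_N-\vartheta\mathbf 1_{[a,1]}\|_\infty\to0$ for some $\vartheta>0$, then $\Pi_N\to1$.*

#### A.5.1 Proof of Lemma A1

Put $\epsilon_n:=r^{2+\varsigma}+(nr)^{-1/2}$. Assumption 3 gives $\epsilon_n=o(n^{-2/5})$ and $n^{-2/5}=o(r^2)$.

Let $P_\pm$ be the quadratic Taylor polynomial of $e^{\ell_\pm}$ at zero. By Assumption 1 and the binomial variance formula, the average of $\hat p_\pm-P_\pm$ over each of its three bins is $O_p(\epsilon_n)$.

A quadratic with zero average on $[1,2]$, $[2,3]$ and $[3,4]$ has three distinct roots, so it vanishes. The linear map from coefficients to these three averages is therefore invertible. Rescaling by $r$ gives

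$$
\hat p_\pm^{(j)}(0)-P_\pm^{(j)}(0)=O_p(\epsilon_nr^{-j}),\qquad j=0,1,2.
$$

All these errors tend to zero, and $P_\pm(0)\ge e^{-C}$. The $j$th derivative of $\log p$ is a smooth function of $p,\dots,p^{(j)}$, so the same bounds hold for the logarithms. The lemma follows. ∎

#### A.5.2 Proof of Lemma A2

**Reduction to a $t$-ratio.** Write $\bar v:=N^{-1}\sum_iv(U_i)$ and

$$
S(\psi):=\sqrt N\,\bar\psi\big/\big(\overline{\psi^2}\big)^{1/2}.
$$

The functions $\psi$ and $\psi^2$ for $\psi\in\Psi$, and the derivatives $\partial_s\psi_s$, have uniformly bounded total variation. By (A4) and the Dvoretzky–Kiefer–Wolfowitz inequality, their sample means are uniformly within $O_p(N^{-1/2})$ of their expectations. The density of $U_i$ is bounded below, so $\inf_\Psi E\psi^2$ is bounded away from zero.

Given the data, $\sum_i\xi_i\psi(U_i)-L_\psi\xi_0$ has mean $N\bar\psi-L_\psi$ and variance $N\overline{\psi^2}+L_\psi^2$. Its coefficients are uniformly bounded. The Berry–Esseen theorem gives $G(\psi)=\Phi\{-S(\psi)\}+O_p(N^{-1/2})$ uniformly in $\psi$. Hence

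$$
\sup_\Psi G=\Phi\big(-\inf_\Psi S\big)+o_p(1).
$$

In all three cases, the limiting density is proportional to $e^{tu}$ on the support of $\psi_L$, and likewise on the support of $\psi_R$. The limits of $E\psi_L$ and $E\psi_R$ are thus positive multiples of $e^{-0.4t}-e^{-2}>0$ and $e^{0.2t}-e^{-1}>0$. Consequently $S(\psi_L)$ and $S(\psi_R)$ tend to $+\infty$ in probability, and only $\inf_sS(\psi_s)$ matters.

**Part (c).** Let $I_N:=\int e^{t_Nu+d_N(u)}du$. Uniformly in $|s|\le5$,

$$
I_NE\psi_s\to\mu(-s)+(e^\vartheta-1)\int_a^1K(u)e^{-su}du.
$$

The limit is continuous and positive. Hence $\inf_sS(\psi_s)\to\infty$ in probability.

**Parts (a) and (b).** Since $\int K=0$,

$$
I_NE\psi_{t_N}=\int K(e^{d_N}-1)=\rho_N\Big\{\int KD+o(1)\Big\}
$$

and

$$
I_N(E\psi_s-E\psi_{t_N})=\mu(t_N-s)+\int K(u)\{e^{(t_N-s)u}-1\}\{e^{d_N(u)}-1\}\,du .
$$

By (A3) and the uniform bound on the centered sample means of $\partial_s\psi_s$, there is a $c_1>0$ such that, uniformly in $s$,

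$$
\bar\psi_s-\bar\psi_{t_N}\ge c_1(s-t_N)^2-O_p(\rho_N+N^{-1/2})\,|s-t_N| .
$$

In case (b), this gives

$$
\inf_s\bar\psi_s\ge\bar\psi_{t_N}-O_p(\rho_N^2)=\frac{\rho_N}{I_N}\Big\{\int KD+o_p(1)\Big\},
$$

so $\inf_sS(\psi_s)\to\infty$ in probability.

In case (a), $\sqrt N\bar\psi_{t_N}=O_p(1)$. On the set $|s-t_N|\ge N^{-1/5}$, we have $\sqrt N\bar\psi_s\ge c_1N^{1/10}-O_p(1)$. On its complement, $\sqrt N\bar\psi_s\ge\sqrt N\bar\psi_{t_N}-o_p(1)$, and $\overline{\psi_s^2}$ converges uniformly in probability to $\int K^2e^{-tu}/\int e^{tu}$. Therefore

$$
\inf_sS(\psi_s)=S(\psi_{t_N})+o_p(1).
$$

By the central limit theorem for bounded triangular arrays, $S(\psi_{t_N})$ is asymptotically normal with variance one and mean $\rho\int KD/\{\int e^{tu}\int K^2e^{-tu}\}^{1/2}$. This proves the limit in (a). Its last assertion is the case $\rho_N=N^{-1/2}$ and $D=0$. ∎

#### A.5.3 Proof of Theorem 2

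Take any sequence of densities in $\mathcal A$, and suppress the index $n$. It suffices to prove both claims along subsequences on which $\kappa$, $p_-(0)$ and $\theta$ converge and $n^{2/5}|\theta|\to\tau\in[0,\infty]$. Then $\Delta_n\to\Delta$, where $\Delta$ is zero, finite or infinite exactly when $\tau$ is.

Theorem 1 gives $E_p\hat\phi_n\le\beta_n(p)$. It remains to show that

$$
E_p\hat\phi_n\to\Phi(\Delta-z_\alpha)\qquad\text{and}\qquad\limsup\beta_n(p)\le\Phi(\Delta-z_\alpha).
$$

**Power of the test.** Condition as in Section A.4. Given the outer observations, $N$ is binomial. Since $n\hat h\ge n^{1/2}$ for large $n$, Chebyshev's inequality, applied first to the count in $[-r,r]$ and then to $N$, gives

$$
N\Big/\Big(n\int_{W(\hat h,\hat\sigma)}p\Big)\overset{p}{\to}1 .
$$

In particular, $N$ is of exact order $n\hat h$.

The conditional rejection probability depends on the data only through $(\hat h,\hat\sigma,N)$. Each convergence in probability used below holds, with a deterministic vanishing tolerance, on an event whose probability tends to one. It is therefore enough to compute the limit along deterministic sequences $(h,\sigma,N)$ with the same properties.

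By Taylor's theorem, the density (A6) has the form required in Lemma A2, with $t_N=O(h)$ and

$$
d_N(u)=\sigma\theta\mathbf 1\{u\ge a\}-\tfrac12\kappa h^2u^2+O(h^{2+\varsigma})\tag{A7}
$$

for almost every $u$. Since $\nu=0$ and $\kappa\ge1/C$, Lemma A1 shows that the default in Step 4 is used with vanishing probability. When $\tau>0$, it also shows that $\hat\sigma\theta=|\theta|$ with probability tending to one and that $\hat h/\min\{h_*,r/2\}\overset{p}{\to}1$. There are four cases.

*Case 1: $\tau=0$.* Lemma A1 gives $h=o(n^{-1/5})$. Thus $N=o(n^{4/5})$ and $\|d_N\|_\infty=o(n^{-2/5})$. By Lemma A2(a), the limit is $\alpha$.

*Case 2: $0<\tau<\infty$.* More generally, suppose that $h/h_*\to\gamma\in(0,\infty)$. Then $N\sim2np_-(0)\gamma h_*$. Because $|\theta|=2a\kappa h_*^2$, Lemma A2(a) applies with $t=0$,

$$
\rho_N=\kappa h_*^2,\qquad D(u)=2a\mathbf 1\{u\ge a\}-\tfrac12\gamma^2u^2 .
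$$

By (A2), $\int KD=\frac{16}{135}\cdot\frac{5-\gamma^2}{4}$. The limiting power is

$$
\Phi\Big(\Delta\,\frac{\gamma^{1/2}(5-\gamma^2)}4-z_\alpha\Big).\tag{A8}
$$

The selected window has $\gamma=1$, which gives $\Phi(\Delta-z_\alpha)$.

*Case 3: $\tau=\infty$ and $\theta\to0$.* Now $n^{1/5}h\to\infty$, so $\sqrt N|\theta|\to\infty$. Along further subsequences, $h/h_*\to\gamma\in[0,1]$. The same $\rho_N$ and $D$ satisfy the conditions of Lemma A2(b), and the limit is one.

*Case 4: $\theta$ has a nonzero limit.* Since $h\le r/2\to0$, Lemma A2(c) applies, and the limit is one.

**Upper bound on the envelope.** Only $\tau<\infty$ requires proof. If $\theta=0$, then $p\in\mathcal P_0$ and $\beta_n(p)=\alpha$. Otherwise we may assume, by reflection, that $\theta>0$.

Put $h=h_*$, $y_1=-(1+a)h$ and $y_2=(1-a)h$. Let $\tilde\ell$ equal $\ell$ outside $[y_1,y_2]$ and interpolate $\ell$ linearly between these two points. Write $\ell'(0)$ for the common value of $\ell_\pm'(0)$. Using $\theta=2a\kappa h^2$, we obtain

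$$
\begin{aligned}
\ell'(y_1)&=\ell'(0)+(1+a)\kappa h+o(h),\\
\frac{\ell(y_2)-\ell(y_1)}{y_2-y_1}&=\ell'(0)+2a\kappa h+o(h),\\
\ell'(y_2)&=\ell'(0)-(1-a)\kappa h+o(h).
\end{aligned}
$$

Since $1+a>2a>-(1-a)$, these three slopes are decreasing for large $n$. By Assumption 2, $\ell$ is concave on each side of zero. Hence $\tilde\ell$ is concave on $\mathbb R$.

Let $\eta:=\ell-\tilde\ell$. Then $\tilde p:=pe^{-\eta}/E_pe^{-\eta}$ belongs to $\mathcal P_0$. By (A1) and (A7), on $[y_1,y_2]$ the function $\ell$ is the sum of an affine function, $\kappa h^2K(a+y/h)$, and a remainder that is uniformly $o(h^2)$. Since $K(\pm1)=0$,

$$
\eta(y)=\kappa h^2\{K(a+y/h)+o(1)\}\quad\text{on }[y_1,y_2],
$$

and $\eta=0$ elsewhere. As $h=O(n^{-1/5})$, it follows that

$$
nE_p\eta^2\to\Delta^2,\qquad n(E_p\eta)^2+nE_p|\eta|^3=O(nh^6)\to0 .
$$

The log-likelihood ratio of $p$ to $\tilde p$ is therefore

$$
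\sum_{i=1}^n\eta(Y_i)+n\log E_pe^{-\eta}
=\sum_{i=1}^n\{\eta(Y_i)-E_p\eta\}+\frac{\Delta^2}2+o(1).
$$

Under $p$, it converges in distribution to $N(\Delta^2/2,\Delta^2)$.

If $\Delta>0$, Le Cam's lemmas give the limit $N(-\Delta^2/2,\Delta^2)$ under $\tilde p$. By the Neyman–Pearson lemma, every test with level $\alpha$ at $\tilde p$ has power at most $\Phi(\Delta-z_\alpha)+o(1)$ at $p$. If $\Delta=0$, the total variation distance between the two sample laws tends to zero, which gives the same bound. ∎

### A.6 Proof of Theorem 3

We use the reduction to deterministic $(h,\sigma,N)$ from Section A.5.3, which needs only Assumptions 1 and 3.

If $\theta\ne0$, Lemma A1 gives the correct orientation with probability tending to one. Since $h\to0$ and $N\to\infty$, Lemma A2(c) applies.

If $\theta=0$, it suffices by Lemma A2(a) to show that $\sqrt N\|d_N\|_\infty\to0$ for some $t_N=O(h)$. There are three cases.

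1. If $\nu\ne0$, Step 4 gives $h=n^{-1/2}$ with probability tending to one. Here $d_N=O(h)$, and $nh^3\to0$.
2. If $\nu=0$ and $\kappa>0$, Lemma A1 gives $h=o(n^{-1/5})$. Here $d_N=O(h^2)$, and $nh^5\to0$.
3. If $\nu=\kappa=0$, then $d_N=O(h^{2+\varsigma})$. Assumption 3 gives $nh^{5+2\varsigma}\le nr^{5+2\varsigma}\to0$. ∎

### A.7 Proof of Theorem 4

All three parts rest on one bound for a pair of opposite perturbations.

***Lemma A3.*** *Let $p_n^\pm=p(1+e_n^\pm)$ be densities with $e_n^\pm=\pm w_n+o(n^{-1/2})$ in $L^2(p)$, where $nE_pw_n^2\to v<\infty$. If $E_p\phi_n\le\alpha$, then*

$$
\limsup\ \min_\pm E_{p_n^\pm}\phi_n\le\alpha+(\cosh v-1)^{1/2}.
$$

#### A.7.1 Proof of Lemma A3

Let $\Lambda_\pm$ be the sample likelihood ratios of $p_n^\pm$ to $p$. Then

$$
E_p\Lambda_\pm^2=\{1+E_p(e_n^\pm)^2\}^n\to e^v,\qquad
E_p\Lambda_+\Lambda_-=(1+E_pe_n^+e_n^-)^n\to e^{-v}.
$$

Hence $E_p\{(\Lambda_++\Lambda_-)/2-1\}^2\to\cosh v-1$. The Cauchy–Schwarz inequality now bounds the average of the two powers as claimed. ∎

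#### A.7.2 Proof of Theorem 4

In each part we construct two alternatives, indexed by a small fixed $\tau>0$, to which Lemma A3 applies with $v$ proportional to $\tau^2$. The smaller of the two powers of $\phi_n$ is then asymptotically at most $\alpha+O(\tau^2)$. We also show that a window test, and hence the envelope, has limiting power $\Phi(c_2\tau^{5/4}-z_\alpha)$ or $\Phi(c_2\tau-z_\alpha)$ at each alternative, where $c_2>0$ does not depend on $\tau$. Taking $\tau$ small enough completes the proof. Write $\omega:=\int_0^\infty p$.

**(i)** Put $\theta_n=\tau n^{-2/5}$ and $J_n=[-Rn^{-1/5},Rn^{-1/5}]$. Let $p_n^\pm$ be the densities that equal $p_{\pm\theta_n}$ on $J_n$ and are proportional to $p$ outside it. The test $\phi_n$ has the same power at $p_n^\pm$ as at $p_{\pm\theta_n}$.

Lemma A3 applies with $w_n=\theta_n(\mathbf 1\{y\ge0\}-\omega)\mathbf 1_{J_n}$, because the remainder is $O(n^{-4/5})$ on $J_n$ and $O(n^{-3/5})$ outside it. By (A8), the correctly oriented window test with $h=h_*$ has limiting power $\Phi(c_2\tau^{5/4}-z_\alpha)$ at $p_{\pm\theta_n}$.

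**(ii)** Keep the same $\theta_n$. Fix an infinitely differentiable function $\chi$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$, and put $\zeta_n^\pm(y):=\mp\theta_n\chi(n^{1/5}y)$. The second derivative of $\zeta_n^\pm$ is bounded by $\tau\|\chi''\|_\infty$ and is supported in $[n^{-1/5},2n^{-1/5}]$. For small $\tau$ and large $n$, the norm bound therefore holds and $pe^{\zeta_n^\pm}$ is log-concave.

Adding the jump $\pm\theta_n$ to these baselines gives

$$
p_n^\pm\propto pe^{\pm w_n},\qquad w_n(y)=\theta_n\big[\mathbf 1\{y\ge0\}-\chi(n^{1/5}y)\big].
$$

The normalizing constants are $1+O(n^{-3/5})$, so Lemma A3 applies. For small $\tau$, the windows with $h=h_*$ lie in $|y|\le n^{-1/5}$, where $p_n^\pm$ equals $p_{\pm\theta_n}$ times a constant tending to one. Thus (A8) again gives limiting power $\Phi(c_2\tau^{5/4}-z_\alpha)$. For each large $n$, let $\zeta_n$ be whichever of $\zeta_n^\pm$ gives $\phi_n$ the smaller power. For the remaining $n$, take $\zeta_n=0$.

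**(iii)** Put $\theta_n=\tau n^{-1/2}$ and $p_n^\pm=p_{\pm\theta_n}$. Lemma A3 applies with $w_n=\theta_n(\mathbf 1\{y\ge0\}-\omega)$.

Fix $h>0$ so small that $\log p$ is affine on $[-2h,2h]$ and $|\ell'(0)|h\le1$. For the correctly oriented window, Lemma A2(a) applies with $t=\sigma h\ell'(0)$, $\rho_N=\theta_n$ and $D=\mathbf 1_{[a,1]}$. Here $N/n$ has a positive limit and $\int KD>0$. The limiting power is therefore $\Phi(c_2\tau-z_\alpha)$, with $c_2>0$ for each sign. ∎
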